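# Completing Augmentation Components: Optimal Almost Isometry without Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation Component Analysis (ACA) embeds augmented views in $k$ dimensions without expanding the distances between their posterior distributions over $N$ natural samples. Its bound on how much these distances shrink depends on the probability of the rarest view, and becomes vacuous for rich augmentations. In this paper, we keep the leading components of ACA and compress the discarded ones nonlinearly. The resulting encoder is still exactly non-expansive, and it loses at most $O(\sqrt{\log N/k})$ of every posterior distance, for any discrete or continuous augmentation. This rate is optimal among all encoders when $N$ is polynomially larger than $k$, and it improves under spectral decay. The main step is a geometric theorem: on any bounded set $K$, a Gaussian projection to $\mathbb R^m$ lies within $O(w(K)/\sqrt m)$ of a 1-Lipschitz map, where $w$ is the Gaussian width. We also give a loss that can be estimated by sampling and whose minimizer satisfies the corresponding bound for squared distances.

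## 1 Introduction

Contrastive learning extracts similarity from data augmentation. Han, Ye and Zhan (2023) make this precise by comparing two views through their posterior distributions over the natural samples. Their main guarantee (Theorem 4.2 of that paper) states that the minimizer $f$ of their ACA-PC loss in dimension $k$ satisfies

$$
d_{\rm post}^2(x_1,x_2)-\frac{2\sigma_{k+1}^2}{d_{\min}}\;\le\;|f(x_1)-f(x_2)|^2\;\le\;d_{\rm post}^2(x_1,x_2). \tag{1}
$$

The right inequality has no error term, so similar views stay close at every scale. The left inequality is much weaker. With $N$ natural samples and $L$ possible views we have $d_{\min}\le N/L$, while $d_{\rm post}^2\le2$. It is therefore vacuous unless $\sigma_{k+1}^2<N/L$, and $L$ is typically exponential in the input dimension. Continuous augmentations were left open.

A better analysis of the same encoder cannot repair this in the worst case, since (1) is essentially attained (Section 5). We instead use $r$ coordinates for principal components and $k-r$ coordinates for what they discard. For every $0\le r<k$, this gives

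$$
d_{\rm post}^2(x_1,x_2)-C\min\Big\{1,\frac{\sigma_{r+1}^2}{d_{\min}}\Big\}\sqrt{\frac{\log N}{k-r}}\;\le\;|f(x_1)-f(x_2)|^2\;\le\;d_{\rm post}^2(x_1,x_2). \tag{2}
$$

The difficulty is to keep the right inequality. A random projection has small additive error, but it stretches some directions by a factor of about $\sqrt{N/k}$. We show that all of this stretching can be removed at the cost of a constant factor in the additive error.

This paper makes three contributions:

- We prove that a Gaussian projection of any bounded set can be corrected to an exactly non-expansive map, with no logarithmic loss (Theorem 4.2).
- We deduce (2) and a stronger bound for unsquared distances, for arbitrary augmentations (Theorem 4.3). We also attain (2) by minimizing an explicit loss (Theorem 4.4).
- We show that the worst-case rate $\sqrt{\log N/k}$ for distances is optimal, and that no non-expansive encoder affine in the posterior can attain it (Sections 5 and 6).

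## 2 Related Work

**Spectral Views of Contrastive Learning.** ACA builds on the matrix factorization view of HaoChen et al. (2021), and (1) is a truncation bound of the kind used for diffusion maps (Coifman & Lafon, 2006). Johnson et al. (2023) identify the optima of several contrastive losses with one kernel, and prove that its principal components are optimal for linear prediction. Modell (2024) studies entrywise errors of truncated kernel matrices under spectral assumptions. Our guarantee covers every pair of views and needs no such assumption.

**Dimension Reduction.** The lemma of Johnson & Lindenstrauss (1984), whose sharp form is due to Jain (2026), depends on the number of points. Its extensions to infinite sets depend on the width of the normalized secants (Chiclana et al., 2024), which is of order $\sqrt N$ for the simplex. The closest result to ours is the deviation inequality of Schechtman (2006) and Liaw et al. (2017). It gives additive error $O(w(K)/\sqrt k)$, but allows expansion.

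**Lipschitz Encoders.** Gottlieb & Krauthgamer (2015) construct non-expansive embeddings whose dimension depends on the doubling dimension. Cohen et al. (2022) obtain Lipschitz encoders by projecting a net and applying Kirszbraun's theorem. On the simplex, this method with a $t$-net gives error $O(t+t^{-1}\sqrt{\log N/k})$. Table 1 lists what these methods yield for posterior distances. To our knowledge, the optimal rate was not known for non-expansive maps.

| Encoder | Non-expansive | Order of worst-case error bound for $d_{\rm post}$ |
|---|---|---|
| ACA-PC, $k\le N/4$ | yes | $1$ |
| Johnson–Lindenstrauss on all views | yes | $\sqrt{\log L/k}$ |
| Projection of a net, then extension | yes | $(\log N/k)^{1/4}$ |
| Gaussian projection | no | $\sqrt{\log N/k}$ |
| **Theorem 4.3** | **yes** | $\sqrt{\log N/k}$ |

*Table 1: Guarantees in dimension $k$.*

## 3 Notations

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants that may change between lines. The Gaussian width of a bounded set $K$ is $w(K)=\mathbb E\sup_{a\in K}\langle\xi,a\rangle$, where $\xi$ is a standard Gaussian vector. A *Gaussian projection* to $\mathbb R^m$ is a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries.

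The natural samples are indexed by $i\in[N]$ and are uniformly distributed. We assume $1\le k<N$. Sample $i$ has augmentation distribution $p(\cdot\mid i)$ on a measurable space $\mathcal X$, and $p_{\mathcal A}=\frac1N\sum_i p(\cdot\mid i)$. We fix a version of the posterior probability vector $q_x\in\mathbb R^N$, so that

$$
q_x(i)=\frac1N\frac{dp(\cdot\mid i)}{dp_{\mathcal A}}(x),\qquad d_{\rm post}(x_1,x_2)=|q_{x_1}-q_{x_2}|.
$$

Let $\sigma_1^2\ge\dots\ge\sigma_N^2$ be the eigenvalues of $M=N\,\mathbb E_{x\sim p_{\mathcal A}}\,q_xq_x^\top$. For finite $\mathcal X$, these $\sigma_i$ are the singular values in (1), $d_x=Np_{\mathcal A}(x)>0$ and $d_{\min}=\min_x d_x$. We put $\rho_r=\min\{1,\sigma_{r+1}^2/d_{\min}\}$ for finite $\mathcal X$, and $\rho_r=1$ otherwise.

## 4 Embedding via Residual Completion

We first describe what ACA discards. We then reduce its dimension without expansion and append the result to the ACA embedding.

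### 4.1 Residual Feature

The ACA-PC loss is

$$
\mathcal L_{\text{ACA-PC}}(f)=-2\,\mathbb E_i\,\mathbb E_{x,x'\sim p(\cdot\mid i)}\langle f(x),f(x')\rangle+N\,\mathbb E_{x,x'\sim p_{\mathcal A}}\langle f(x),f(x')\rangle^2 .
$$

Let the columns of $U_r$ be $r$ leading orthonormal eigenvectors of $M$, and let $P=I-U_rU_r^\top$. We call $v_x=Pq_x$ the *residual feature*, and write $w_r=w(\{v_x:x\in\mathcal X\})$.

**Lemma 4.1 (Residual feature).** *Every square-integrable minimizer of $\mathcal L_{\text{ACA-PC}}$ in dimension $r$ equals $U_r^\top q_x$ almost everywhere, up to an orthogonal transformation and the choice of $U_r$. Moreover,*

$$
|v_x|^2\le\rho_r,\qquad |v_{x_1}-v_{x_2}|^2\le2\rho_r,\qquad w_r\le\mathbb E\sup_x|\langle\xi,v_x\rangle|\le3\sqrt{\rho_r\log N}.
$$

The proof is in Appendix A. For finite $\mathcal X$, the description of the minimizer and the diameter bound restate the analysis of Han et al. We will use the width bound, which involves $\log N$ rather than $\log L$.

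### 4.2 Dimension Reduction on Residual Features

**Theorem 4.2 (Non-expansive correction of a Gaussian projection).** *Let $K\subset\mathbb R^n$ be nonempty and bounded, and let $R$ be a Gaussian projection to $\mathbb R^m$. With probability at least $0.9$, there is a 1-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^m$ such that, for all $a,b\in K$,*

$$
|\Phi(a)-Ra|\le\frac{Cw(K)}{\sqrt m},\qquad |a-b|-\frac{Cw(K)}{\sqrt m}\le|\Phi(a)-\Phi(b)|\le|a-b|.
$$

Appendix B contains the proof. By convex duality, the only obstruction to $\Phi$ is a reversible Markov chain on $K$ whose energy is increased too much by $R$. We bound this increase by chaining, after smoothing each level of the chaining with the Markov chain itself. The cost of the smoothing is controlled by the increment of a potential, and this increment averages to zero by stationarity. That cancellation is what avoids a logarithmic loss.

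### 4.3 Residual Completion

**The completed encoder.** Applying Theorem 4.2 to the residual features gives our main result.

**Theorem 4.3 (Optimal almost isometry for posterior distances).** *For every augmentation and every $0\le r<k$, there is a 1-Lipschitz map $\Phi:\mathbb R^N\to\mathbb R^{k-r}$ such that the encoder $f(x)=(U_r^\top q_x,\Phi(v_x))\in\mathbb R^k$ satisfies, for all $x_1,x_2\in\mathcal X$,*

$$
d_{\rm post}(x_1,x_2)-\delta\le|f(x_1)-f(x_2)|\le d_{\rm post}(x_1,x_2),\qquad \delta=\frac{Cw_r}{\sqrt{k-r}}\le3C\sqrt{\frac{\rho_r\log N}{k-r}}, \tag{3}
$$

*and*

$$
0\le d_{\rm post}^2(x_1,x_2)-|f(x_1)-f(x_2)|^2\le\rho_r\min\Big\{2,\;C\sqrt{\frac{\log N}{k-r}}\Big\}. \tag{4}
$$

The proof is in Appendix C. The first $r$ coordinates are exactly those of ACA-PC, so every linear predictor on them remains available. The endpoint $r=k$, with no appended coordinates, is the encoder of (1). The best split of $k$ coordinates is thus never worse than (1).

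Appending $O(\varepsilon^{-2}\log N)$ coordinates to any ACA embedding multiplies its error bound by $\varepsilon$, and also makes the error at most $\varepsilon$ whatever $d_{\min}$ is. For $r=0$ we may take $K$ to be the whole simplex. One map $\Phi$ then gives error $O(\sqrt{\log N/k})$ for all augmentations at once.

**Learning the residual by sampling.** The map in Theorem 4.3 comes from a convex program over a net of residual features. For squared distances, a simpler construction avoids evaluating posteriors.

Let $B\subset\operatorname{range}(P)$ be a compact, convex, origin-symmetric set containing every $v_x$. Two choices are

$$
B_1=\{Py:\|y\|_1\le1\},\qquad B_2=\overline{\operatorname{conv}}\{\pm v_x:x\in\mathcal X\}.
$$

Fix $R\in\mathbb R^{m\times N}$ with $m=k-r$. For measurable $u:\mathcal X\to2B$ with coordinates $u_i$, define

$$
\mathcal L_{\rm res}(u)=\mathbb E_i\,\mathbb E_{x\sim p(\cdot\mid i)}\big[-4u_i(x)+|u(x)|^2+|Ru(x)|^2\big]. \tag{5}
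$$

A random natural sample and one of its views give an unbiased estimate of (5).

**Theorem 4.4 (Almost isometry for the residual loss).** *Let $\beta=\max_{y,z\in B}|\langle Ry,Rz\rangle-\langle y,z\rangle|$. The loss (5) has a minimizer $u$, unique up to null sets. Outside a null set of views, $f(x)=(U_r^\top q_x,Ru(x))$ satisfies*

$$
d_{\rm post}^2(x_1,x_2)-48\beta\le|f(x_1)-f(x_2)|^2\le d_{\rm post}^2(x_1,x_2).
$$

*If $R$ is a Gaussian projection and $m\ge\log N$, then with probability at least $0.9$ we have $\beta\le C\sqrt{\log N/m}$ for $B=B_1$, and $\beta\le C\rho_r\sqrt{\log N/m}$ for $B=B_2$.*

The proof, in Appendix D, uses the link between monotone and non-expansive maps due to Minty (1962). Non-expansiveness here holds for every matrix $R$.

## 5 A Pilot Study

Two examples show why the encoder must change. Let $H=I-\mathbf 1\mathbf 1^\top/N$. If a linear map $F:\mathbb R^N\to\mathbb R^k$ is non-expansive on $\mathbf 1^\perp$, then

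$$
\frac1{N(N-1)}\sum_{i\ne j}|F(e_i-e_j)|^2=\frac{2\|FH\|_{\rm F}^2}{N-1}\le\frac{2k}{N-1}. \tag{6}
$$

**Uniform noise.** Take $\mathcal X=[N]$ and $p(x\mid i)=\theta\,\mathbb I(x=i)+(1-\theta)/N$, with $0<\theta\le1$. Then $q_x=\theta e_x+(1-\theta)\mathbf 1/N$, $d_{\min}=1$ and $\sigma_2=\dots=\sigma_N=\theta$. By (6), ACA-PC loses at least $2\theta^2(1-k/(N-1))$ of some squared distance. Thus (1) is asymptotically attained when $k=o(N)$. In the same dimension $k\ge2$, Theorem 4.3 with $r=1$ loses only $O(\theta^2\sqrt{\log N/k})$.

**Gaussian noise.** Add isotropic Gaussian noise of variance $s>0$ to affinely independent samples $\bar x_1,\dots,\bar x_N$. Then $q_x$ is the softmax of the numbers $(\langle x,\bar x_i\rangle-|\bar x_i|^2/2)/s$, and it ranges over the whole open simplex. The linear part of any non-expansive encoder that is affine in $q_x$ therefore satisfies (6). Its worst-case error in squared distance is at least $2(1-k/(N-1))$. For a small fixed error, such encoders, including ACA-PC, need $\Omega(N)$ dimensions. The completed encoder needs $O(\log N)$.

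## 6 Lower Bounds

**Theorem 6.1 (Limits of arbitrary encoders).**

*(a) If $N\ge150k$, there is a finite augmentation for which every $f:\mathcal X\to\mathbb R^k$ has a pair of views with*

$$
\big|\,|f(x_1)-f(x_2)|-d_{\rm post}(x_1,x_2)\big|\ge\frac17\min\Big\{1,\sqrt{\frac{\log(N/k)}{k}}\Big\}.
$$

*(b) For uniform noise with $N>16k$, every non-expansive $f:\mathcal X\to\mathbb R^k$ loses at least $\theta^2/(4\sqrt k)$ of some squared distance.*

Appendix E proves this by standard packing and rank arguments. Fix $\gamma>0$ and suppose $N\ge\max\{150k,k^{1+\gamma}\}$. Part (a) and Theorem 4.3 then show that the best worst-case error in posterior distance is

$$
\Theta_\gamma\Big(\min\Big\{1,\sqrt{\log N/k}\Big\}\Big),
$$

whether or not non-expansiveness is required. Part (b) shows that, for $1\le r\le k/2$ and every value of $\rho_r$, the bound (4) is optimal up to a factor $O(\sqrt{\log N})$.

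## 7 Conclusion

Compressing the residual of ACA removes the dependence of its isometry guarantee on the number of views, and extends the guarantee to continuous augmentations. The completed encoder attains the optimal worst-case error while remaining exactly non-expansive. Like (1), our results concern population objectives and universal encoders. The sampled loss uses an $N$-dimensional layer and is proved to attain only the bound for squared distances. Attaining (3) by an efficient training procedure remains open.

## Appendix A: Proof of Lemma 4.1

Since $\mathbb E[f(x)\mid i]=N\,\mathbb E_{p_{\mathcal A}}[q_x(i)f(x)]$, we have

$$
\mathcal L_{\text{ACA-PC}}(f)=N\,\mathbb E_{x,x'\sim p_{\mathcal A}}\big(\langle f(x),f(x')\rangle-\langle q_x,q_{x'}\rangle\big)^2+\text{const}.
$$

The integral operator with kernel $\langle q_x,q_{x'}\rangle$ has the same nonzero eigenvalues as $M/N$. Its corresponding eigenfunctions are $\langle u,q_x\rangle$, for eigenvectors $u$ of $M$. By the Eckart–Young theorem, the optimal kernels of rank at most $r$ are $\langle U_r^\top q_x,U_r^\top q_{x'}\rangle$. Two maps into $\mathbb R^r$ with the same kernel differ by an orthogonal transformation, which proves the first claim.

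Now suppose finitely many vectors satisfy $\sum_l a_la_l^\top\preceq\rho I_N$. Then $|a_l|^2\le\rho$ and $\sum_l|a_l|^2\le N\rho$. Testing against unit vectors also gives $|a_l-a_{l'}|^2\le2\rho$. For a standard normal $g$,

$$
\mathbb E\,g^2\,\mathbb I(g^2>4\log N)\le N^{-1}\,\mathbb E\,g^2e^{g^2/4}=2^{3/2}/N.
$$

Splitting at the level $4\rho\log N$ and using $N\ge2$, we get

$$
\mathbb E\max_l\langle\xi,a_l\rangle^2\le4\rho\log N+\frac{2^{3/2}}N\sum_l|a_l|^2\le9\rho\log N .
$$

Apply these estimates to the vectors $Pe_i$ with $\rho=1$. Their convex hull contains every $v_x$, so all three bounds hold with $1$ in place of $\rho_r$. For finite $\mathcal X$, apply them also to the vectors $v_x$ with $\rho=\sigma_{r+1}^2/d_{\min}$. This is allowed because $\sum_xd_xv_xv_x^\top=PMP\preceq\sigma_{r+1}^2I$. ∎

## Appendix B: Proof of Theorem 4.2

We use four published results.

- **(F1)** (Talagrand, 1987.) Let $K\subset\mathbb R^n$ be finite with diameter $D$, and put $K(a,t)=\{b\in K:|a-b|\le t\}$. There is a probability measure $\mu$ on $K$ with $\int_0^D\sqrt{\log(1/\mu(K(a,t)))}\,dt\le Cw(K)$ for every $a\in K$.
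- **(F2)** (Schechtman, 2006; Liaw et al., 2017, Theorem 1.1.) For a bounded set $Z=-Z$ and a Gaussian projection $R$ to $\mathbb R^m$, we have $\mathbb E\sup_{z\in Z}\big||Rz|-|z|\big|\le Cw(Z)/\sqrt m$.
- **(F3)** (Maurey, 1991.) For a closed set $V\subset\mathbb R^n$, we have $\mathbb E\exp(\operatorname{dist}(\xi,V)^2/4)\le1/\mathbb P(\xi\in V)$.
- **(F4)** (Kirszbraun, 1934.) A 1-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ has a 1-Lipschitz extension to $\mathbb R^n$.

The theorem is trivial for a single point. Until the end of B.3, $K$ is finite with at least two points. We write $w=w(K)$, $D=\operatorname{diam}K$ and $t_j=2^{-j}D$. Considering a diametral pair shows that $D\le\sqrt{2\pi}\,w$.

### B.1 A norm adapted to the set

**Lemma B.1.** *There are a norm $\|\cdot\|$ on $\mathbb R^n$ and, for $j\ge0$, maps $\pi_j:K\to K$, $h_j:K\to(0,\infty)$ and $\psi_j:K\to\mathbb R$ such that the following hold for all $a\in K$.*

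1. *The map $\pi_0$ is constant, $|a-\pi_j(a)|\le2t_j$, and $\sum_{j\ge0}t_jh_j(a)\le Cw$.*
2. *For $j\ge1$, $\|\pi_j(a)-\pi_{j-1}(a)\|\le24\,t_j\,(h_j(a)+h_{j-1}(a))$.*
3. *If $\lambda$ is a probability vector on $K$ and $z=\sum_b\lambda_b\pi_j(b)-\pi_j(a)$, then*
$$
\|z\|\le\sum_b\lambda_b\psi_j(b)-\psi_j(a)+6h_j(a)|z|.
$$
4. *The unit ball of $\|\cdot\|$ has Gaussian width at most $2$.*

The cells below are those of semi-discrete optimal transport (Aurenhammer et al., 1998). Using the distance from a Gaussian vector to a subdifferential is standard in convex recovery (Amelunxen et al., 2014).

*Proof.* **Nets.** Take $\mu$ from (F1). It gives positive mass to every point. For each $j$, list the points of $K$ in decreasing order of $\mu_j(a):=\mu(K(a,t_j))$. Keep a point if its ball $K(a,t_j)$ is disjoint from the balls of the points already kept. The kept set $A_j$ satisfies $\sum_{c\in A_j}\mu_j(c)\le1$, and $A_0$ is a single point. Every $a\in K$ has a point $\pi_j(a)\in A_j$ with $|a-\pi_j(a)|\le2t_j$ and $\mu_j(\pi_j(a))\ge\mu_j(a)$.

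For $c\in A_j$, set $\kappa_j(c)=\sqrt{\log(2^{j+1}/\mu_j(c))}$, and let $h_j=\kappa_j\circ\pi_j$. Then

$$
t_jh_j(a)\le t_j\sqrt{j+1}+2\int_{t_{j+1}}^{t_j}\sqrt{\log(1/\mu(K(a,t)))}\,dt .
$$

Summing over $j$ proves property 1. The numbers $e^{-\kappa_j(c)^2}$ are at most $1/2$ and have total at most $1$, so

$$
\sum_{j\ge0}\sum_{c\in A_j}e^{-8\kappa_j(c)^2}\le2^{-7}. \tag{7}
$$

**Potentials.** Let $\bar\mu_j$ be the probability vector on $A_j$ proportional to $\mu_j$. For $\phi:A_j\to\mathbb R$, consider

$$
\mathbb E\max_{c\in A_j}\big(\langle\xi,c\rangle-\phi(c)\big)+\sum_{c\in A_j}\bar\mu_j(c)\phi(c).
$$

This continuous function of $\phi$ is unchanged by adding a constant to $\phi$. It is at least $\sum_c\bar\mu_j(c)\phi(c)$ when $\min\phi=0$, so it has a minimizer $\phi_j$. Define the closed convex cells

$$
V_{j,c}=\{y:\langle y,c'-c\rangle\le\phi_j(c')-\phi_j(c)\ \text{ for all }c'\in A_j\}.
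$$

Ties in the maximum have probability zero. Differentiating at the minimizer therefore gives $\mathbb P(\xi\in V_{j,c})=\bar\mu_j(c)\ge e^{-\kappa_j(c)^2}$. Put $\psi_j=\phi_j\circ\pi_j$.

**The norm.** Let $Q$ be the set of $y\in\mathbb R^n$ with $|y|\le10\sqrt n$ that satisfy

$$
\operatorname{dist}(\pm y,V_{j,c})\le6\kappa_j(c)\qquad(j\ge0,\ c\in A_j), \tag{8}
$$

$$
|\langle y,c-c'\rangle|\le4\big(\kappa_j(c)+\kappa_{j-1}(c')\big)|c-c'|\qquad(j\ge1,\ c\in A_j,\ c'\in A_{j-1}). \tag{9}
$$

By (F3), $\xi$ violates (8) for a given sign, $j$ and $c$ with probability at most $e^{-8\kappa_j(c)^2}$. It violates a given constraint in (9) with probability at most $2e^{-8\kappa_j(c)^2}e^{-8\kappa_{j-1}(c')^2}$. Hence (7) gives

$$
\mathbb P(\xi\in Q)\ge1-10^{-2}-2^{-6}-2^{-13}>0.9 .
$$

So $Q$ is a symmetric convex body, and $\|z\|=\max_{y\in Q}\langle y,z\rangle$ is a norm.

Property 2 follows from (9), since $|\pi_j(a)-\pi_{j-1}(a)|\le6t_j$.

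For property 3, let $y\in Q$. By (8), there is $y'\in V_{j,\pi_j(a)}$ with $|y-y'|\le6h_j(a)$. The definition of the cell gives $\langle y',z\rangle\le\sum_b\lambda_b\psi_j(b)-\psi_j(a)$, while $\langle y-y',z\rangle\le6h_j(a)|z|$.

For property 4, let $\|z\|\le1$. Then $\mathbb P(|\langle\xi,z\rangle|\le1)>0.9$, which forces $|z|\le1$. Consequently $\langle\xi,z\rangle\le1+\operatorname{dist}(\xi,Q)$ for all such $z$. By (F3) and Jensen's inequality, $\mathbb E\operatorname{dist}(\xi,Q)^2\le4\log(1/0.9)<1$. ∎

Since $\pi_j(a)=a$ for large $j$, properties 1 and 2 give $\|a-b\|\le Cw$ for $a,b\in K$, and hence for $a,b\in\operatorname{conv}K$. By property 4, (F2) and Markov's inequality, with probability at least $0.95$,

$$
\big||Rz|-|z|\big|\le\eta\|z\|\quad\text{for all }z\in\mathbb R^n,\qquad\text{where }\eta=C/\sqrt m .
$$

Fix such an $R$, and put

$$
\varepsilon=\eta w,\qquad T=R^\top R-I,\qquad [z]=|z|+\eta\|z\|.
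$$

Then $[\cdot]$ is a norm, and

$$
[a-b]\le|a-b|+C\varepsilon\qquad(a,b\in\operatorname{conv}K). \tag{10}
$$

We also have $|\langle z,Tz\rangle|\le2\eta\|z\|\,[z]$. When $[y]=[z]=1$, polarization gives $|\langle y,Tz\rangle|\le2\eta(\|y\|+\|z\|)$. By homogeneity, for all $y,z$,

$$
|\langle y,Tz\rangle|\le2\eta\big(\|y\|\,[z]+[y]\,\|z\|\big)\le4[y][z]. \tag{11}
$$

### B.2 Energy of reversible chains

Matrices indexed by $K$ act on vector-valued functions on $K$ coordinate by coordinate, and so commute with $R$ and $T$. Let $X(a)=a$.

Call a matrix $\Gamma$ a *Laplacian* if its rows sum to zero and its off-diagonal entries are nonpositive. For $t>0$, the matrix $I+t\Gamma$ then has a stochastic inverse. Indeed, it fixes constants, and $(I+t\Gamma)g\ge0$ implies $g\ge0$, as one sees at a minimum point of $g$.

**Lemma B.2.** *Let $\nu$ be positive weights on $K$, let $S$ be a stochastic matrix that is self-adjoint in $L^2(\nu)$, and let $Y=X-SX$. Then*

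$$
\sum_a\nu(a)\langle X(a),TY(a)\rangle\le C\varepsilon\sum_a\nu(a)\big(|Y(a)|+\varepsilon\big).
$$

*Proof.* **Time change.** Let $\tau=|Y|+\varepsilon$, and let $\mathbb E'$ denote the average over $K$ with probabilities proportional to $\tau\nu$. The Laplacian $\Gamma g=(g-Sg)/\tau$ is self-adjoint for $\mathbb E'$. Hence

$$
\mathcal E(F,F')=\mathbb E'\langle F,T\,\Gamma F'\rangle
$$

is a symmetric bilinear form, and the claim reads $\mathcal E(X,X)\le C\varepsilon$. Pointwise we have $|\Gamma X|\le1$ and, by (10), $[\Gamma X]\le C$.

**Smoothing.** The matrix $G_j=(I+t_j\Gamma)^{-1}$ is stochastic and self-adjoint, so it preserves $\mathbb E'$. Define

$$
W_j=G_j\pi_j,\qquad Z_j=\pi_j-W_j=t_j\Gamma W_j,\qquad \bar h_j=\mathbb E'h_j .
$$

Each $W_j$ takes values in $\operatorname{conv}K$, and $W_0$ is constant. Since $X-G_jX=t_jG_j\Gamma X$, we have $|X-G_jX|\le t_j$. Property 1 then gives, pointwise,

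$$
|X-W_j|\le3t_j,\qquad |Z_j|\le5t_j .
$$

Apply property 3 with $\lambda=G_j(a,\cdot)$ to get $\|Z_j\|\le G_j\psi_j-\psi_j+30t_jh_j$. The potential terms cancel on averaging, so

$$
\mathbb E'\|Z_j\|\le30\,t_j\bar h_j . \tag{12}
$$

**Chaining.** Let $J\ge0$ be the least integer with $t_J\le\varepsilon$. For $1\le j\le J$ we have $\varepsilon<2t_j$, so (10) gives the pointwise bounds

$$
[W_j-W_{j-1}]\le Ct_j,\qquad [\Gamma W_j]=[Z_j]/t_j\le C .
$$

Also $\Gamma W_0=0$. Write $W_j-W_{j-1}=(\pi_j-\pi_{j-1})-Z_j+Z_{j-1}$. Property 2 and (12) give

$$
\mathbb E'\|W_j-W_{j-1}\|\le Ct_j(\bar h_j+\bar h_{j-1}),\qquad
\mathbb E'\|\Gamma W_j+\Gamma W_{j-1}\|\le30(\bar h_j+\bar h_{j-1}).
$$

By the symmetry of $\mathcal E$ and the first inequality in (11),

$$
\mathcal E(W_j,W_j)-\mathcal E(W_{j-1},W_{j-1})
=\mathbb E'\big\langle W_j-W_{j-1},\,T(\Gamma W_j+\Gamma W_{j-1})\big\rangle
\le C\eta\,t_j(\bar h_j+\bar h_{j-1}).
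$$

Summing over $j$ and using property 1 gives $\mathcal E(W_J,W_J)\le C\eta w=C\varepsilon$.

Finally, $[X-W_J]\le3t_J+C\varepsilon\le C\varepsilon$. The second inequality in (11) gives

$$
\mathcal E(X,X)-\mathcal E(W_J,W_J)=\mathbb E'\big\langle X-W_J,\,T(\Gamma X+\Gamma W_J)\big\rangle\le C\varepsilon .\qquad∎
$$

### B.3 Duality

The passage from Lagrange multipliers to a reversible chain follows the idea of Ball (1992). Minimize $s$ over $s\in\mathbb R$ and $\Phi:K\to\mathbb R^m$, subject to

$$
|\Phi(a)-Ra|^2\le s\quad(a\in K),\qquad |\Phi(a)-\Phi(b)|^2\le|a-b|^2\quad(a\ne b).
$$

This convex program attains its minimum $s^*$. It is strictly feasible, with $\Phi=0$ and $s$ large. Strong duality gives a probability vector $\alpha$ and weights $\omega_{ab}=\omega_{ba}\ge0$ such that every $F:K\to\mathbb R^m$ satisfies

$$
s^*\le\sum_a\alpha(a)|F(a)-Ra|^2+\sum_{\{a,b\}}\omega_{ab}\big(|F(a)-F(b)|^2-|a-b|^2\big).
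$$

The inequality remains true when $\alpha$ is replaced by $\nu=\alpha+1/\#K$, which is positive and has total mass $2$. Let $(\cdot,\cdot)$ be the inner product of $L^2(\nu)$, and define the positive semidefinite Laplacian

$$
\Lambda F(a)=\frac1{\nu(a)}\sum_{b\ne a}\omega_{ab}\big(F(a)-F(b)\big).
$$

Then

$$
s^*\le(F-RX,F-RX)+(F,\Lambda F)-(X,\Lambda X).
$$

Take $S=(I+\Lambda)^{-1}$, $F=SRX$ and $Y=X-SX$. Diagonalizing $\Lambda$ shows that

$$
(I-S)^2+S\Lambda S=I-S,\qquad \Lambda-(I-S)\succeq(I-S)^2 .
$$

Together with Lemma B.2, these give

$$
\begin{aligned}
s^*&\le(RX,(I-S)RX)-(X,\Lambda X)\\
&\le(X,TY)-(Y,Y)\\
&\le\sum_a\nu(a)\big(C\varepsilon|Y(a)|+C\varepsilon^2-|Y(a)|^2\big)\le C\varepsilon^2 .
\end{aligned}
$$

So for finite $K$, with probability at least $0.95$, some 1-Lipschitz map on $K$ is within $Cw/\sqrt m$ of $R$.

Now let $K$ be any bounded set with at least two points, and put $\zeta=w(K)/\sqrt m$. Choose a finite $\zeta$-net $K'\subset K$ with at least two points. Apply the finite case to $K'$, whose width is at most $w(K)$, and extend the resulting map $\Phi$ by (F4).

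By (F2), with probability at least $0.95$ we also have $\big||Rz|-|z|\big|\le C\zeta$ on $K-K$. On both events, a point $a\in K$ and its nearest net point $a'$ satisfy

$$
|\Phi(a)-Ra|\le|a-a'|+|\Phi(a')-Ra'|+|R(a'-a)|\le C\zeta .
$$

It follows that $|\Phi(a)-\Phi(b)|\ge|R(a-b)|-C\zeta\ge|a-b|-C\zeta$ for all $a,b\in K$. ∎

## Appendix C: Proof of Theorem 4.3

Apply Theorem 4.2 to $K=\{v_x:x\in\mathcal X\}$ with $m=k-r$. For a pair of views, put

$$
a=|U_r^\top(q_{x_1}-q_{x_2})|,\qquad b=|v_{x_1}-v_{x_2}|,\qquad b'=|\Phi(v_{x_1})-\Phi(v_{x_2})|.
$$

Then $0\le b-b'\le\delta$, $d_{\rm post}^2(x_1,x_2)=a^2+b^2$ and $|f(x_1)-f(x_2)|^2=a^2+b'^2$. The function $t\mapsto\sqrt{a^2+t^2}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. With the width bound of Lemma 4.1, this gives (3). For (4), combine $b^2-b'^2\le\min\{b^2,2b\delta\}$ with $b^2\le2\rho_r$. ∎

## Appendix D: Proof of Theorem 4.4

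Since $u(x)\in\operatorname{range}(P)$, conditioning on $x$ gives

$$
\mathcal L_{\rm res}(u)=\mathbb E_x\big[|u(x)|^2+|Ru(x)|^2-4\langle u(x),v_x\rangle\big].
$$

For each value $v\in B$ of the residual, the integrand is strictly convex and has a unique minimizer $u\in2B$. With $T=R^\top R-I$, this minimizer satisfies

$$
\langle2(u-v)+Tu,\;y-u\rangle\ge0\qquad(y\in2B). \tag{13}
$$

**No expansion.** Let $u,u'$ correspond to $v,v'$, and write $\Delta u=u-u'$ and $\Delta v=v-v'$. Test each instance of (13) at the other minimizer and add the two inequalities. This gives

$$
|\Delta u|^2+|R\Delta u|^2\le2\langle\Delta v,\Delta u\rangle\le|\Delta v|^2+|\Delta u|^2 .
$$

Thus $|R\Delta u|\le|\Delta v|$. We also get $|\Delta u|\le2|\Delta v|$, so the pointwise minimizer is measurable in $x$. It is therefore the unique minimizer of the loss up to null sets.

**Contraction.** Take $y=v+b$ in (13), with $b\in B$. Since $u\in2B$ and $y-u\in4B$,

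$$
2\langle v-u,b\rangle+2|u-v|^2\le\langle Tu,y-u\rangle\le8\beta .
$$

By the symmetry of $B$, we get $|\langle u-v,b\rangle|\le4\beta$ for every $b\in B$. Hence

$$
|R\Delta u|^2\ge|\Delta u|^2-16\beta\ge|\Delta v|^2+2\langle\Delta v,\Delta u-\Delta v\rangle-16\beta\ge|\Delta v|^2-48\beta .
$$

Adding the squared distance in the first $r$ coordinates proves both inequalities.

**Gaussian projections.** Let $\zeta=\max_{z\in B}\big||Rz|-|z|\big|$. Polarization with $(y\pm z)/2\in B$ gives $\beta\le2\zeta(2\max_{z\in B}|z|+\zeta)$. By (F2), with probability at least $0.9$, we have $\zeta\le Cw(B)/\sqrt m$ for both choices of $B$.

By Appendix A, $B_1$ has radius at most $1$ and width at most $3\sqrt{\log N}$. For $B_2$, both bounds are multiplied by $\sqrt{\rho_r}$. The claims follow since $m\ge\log N$. ∎

## Appendix E: Proof of Theorem 6.1

**(a)** We use the packing of sparse vectors familiar from Gelfand widths (Foucart et al., 2010). Let $\ell=\log(N/k)\ge5$ and $s=\lceil10k/\ell\rceil\le2k$. The views are the $s$-element subsets of $[N]$, and $p(\cdot\mid i)$ is uniform on the subsets containing $i$. Then $q_x=\mathbf 1_x/s$.

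A random $s$-set meets a fixed one in at least $s/2$ points with probability at most $2^s(s/N)^{s/2}$. Greedy selection therefore gives at least

$$
(N/4s)^{s/2}\ge e^{s(\ell-\log8)/2}\ge e^{s\ell/4}>9^k
$$

views whose pairwise intersections have fewer than $s/2$ points. Their posterior distances lie in $(1/\sqrt s,\sqrt{2/s}\,]$.

Suppose all errors are at most $1/(2\sqrt s)$. Then the balls of radius $1/(4\sqrt s)$ around the images of these views are disjoint, and they lie in one ball of radius $9/(4\sqrt s)$. Comparing volumes allows at most $9^k$ views, a contradiction. The claim follows from $s\le11\max\{1,k/\ell\}$.

**(b)** This is the trace argument of Welch (1974). After dividing $f$ by $\theta$, we may assume that all squared posterior distances between distinct views equal $2$. Let $\Omega_{ij}=2-|f(i)-f(j)|^2$ for $i\ne j$, and $\Omega_{ii}=0$. These entries are nonnegative. Let $\zeta$ be the largest; we may assume $\zeta\le1$.

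The centered Gram matrix $G=H+\frac12H\Omega H$ has rank at most $k$ and trace $\frac1{2N}\sum_{i,j}|f(i)-f(j)|^2$. Hence

$$
\frac{N-1}2\le\operatorname{tr}G\le\sqrt k\,\|G\|_{\rm F}\le\sqrt k\Big(\sqrt{N-1}+\frac{N\zeta}2\Big).
$$

Since $N-1\ge16k$, we have $\sqrt{k(N-1)}\le(N-1)/4$. Therefore $\zeta\ge(N-1)/(2N\sqrt k)\ge1/(4\sqrt k)$. ∎
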